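\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Degree-Dependent Synchronization Tests in Non-Euclidean Norms and the Exact $\ell_p$ Threshold of Random Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study diffusively-coupled identical systems whose Jacobian has a matrix measure bounded above in a non-Euclidean norm. Write the Laplacian as $d(I-P)$, where $P$ is stochastic and has $L^2$-norm at most $\beta=1/\cosh\tau$ on vectors of stationary mean zero, and let $\alpha=|1-2/p|$. First, we prove exponential synchronization when a weighted $\ell_p$ matrix measure stays uniformly below $d(1-\cosh(\alpha\tau)/\cosh\tau)$ on an undirected graph, or below $d(1-\beta^{1-\alpha})$ on a strongly connected digraph. These tests extend to Schatten norms and to absolute norms with a convexity and concavity property. Second, for $1\le p\le2$ and for $p=\infty$, we show that both bounds are optimal for every $d$ and $\beta$ when the graph and the state dimension may vary. Third, for every $p\in[1,\infty]$ and every integer $q\ge2$, we show that the synchronization threshold of a random $(q+1)$-regular graph, taken over all dynamics in all dimensions, converges in probability to $(q^{1/p}-1)(q^{1-1/p}-1)$. In particular, for $p\ne2$, the algebraic connectivity test stated by Jafarpour, Cisneros-Velarde, and Bullo fails on almost every regular graph of fixed degree at least three, and our test is asymptotically exact on these graphs.
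\end{abstract}

\section{Introduction}

\paragraph*{Problem description}
Consider $n$ agents with states $x_i\in\R^k$ and dynamics
\begin{equation}\label{eq:net}
\dot x_i=f(t,x_i)-\sum_{j=1}^n a_{ij}(x_i-x_j),\qquad i\in\{1,\dots,n\},
\end{equation}
where $a_{ij}\ge0$ are the weights of a graph with Laplacian $L$. A matrix measure of the Jacobian $Df$ bounds the rate at which uncoupled agents can move apart. We ask how large this rate can be, for a given norm and a given graph, before the coupling stops forcing synchronization. For Euclidean norms and undirected graphs, the answer is the algebraic connectivity $\lambda_2(L)$. Our goal is to find what replaces $\lambda_2(L)$ for other norms.

\paragraph*{Literature review}
Synchronization tests based on quadratic Lyapunov functions and Euclidean matrix measures are developed in \cite{WC,WS,Arcak} and, for digraphs, in \cite{LC}. Aminzare and Sontag \cite{AS14} obtain non-Euclidean tests with threshold $\lambda_2(L)$ for line, complete, and star graphs, and also treat Cartesian products. They point out in \cite{AS13} that the case of general graphs is open. Jafarpour, Cisneros-Velarde, and Bullo \cite[Theorem~30]{JCB} state that, on every connected undirected graph and for every $p\in[1,\infty]$, the condition
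\begin{equation}\label{eq:old}
\mu_{p,Q}(Df(t,x))\le\lambda_2(L)-c
\end{equation}
implies synchronization with rate $c>0$. That statement is our starting point. It is not correct for $p\neq2$; see Remark~\ref{rem:JCB}.

Our tools come from analysis. The passage from an $L^2$ spectral gap to $L^p$ decay of a linear Markov semigroup is studied in \cite{CGR}. The Stroock--Varopoulos inequality compares the relevant Dirichlet forms with the factor $4(p-1)/p^2$, and its non-reversible version has the factor $2/p$ for $p\ge2$ \cite{DSC}. Complex interpolation \cite{Calderon} is an established way to transfer spectral gaps to Banach spaces \cite{Pisier10,Naor,LS}. Finally, $q^{1/p}+q^{1-1/p}$ is the $\ell_p$ spectral radius of the adjacency operator of the infinite $(q+1)$-regular tree \cite{FTN}. These estimates do not directly settle the question for \eqref{eq:net}. A sufficient condition needs a single Lyapunov function that suits both the coupling and the nonlinear field, and a counterexample needs a finite graph and a globally defined field.

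\paragraph*{Contribution}
First, we prove a synchronization test that uses a degree bound $d$ together with a two-sided spectral bound $\beta$ (Theorem~\ref{thm:test}). It covers strongly connected digraphs and has a stronger form for undirected graphs. The norm enters through one number $\alpha\in[0,1]$, which equals $|1-2/p|$ for weighted $\ell_p$-norms and Schatten $p$-norms. The undirected test rests on a sharp inequality for exponential sums. For $0<\alpha<1$, it is strictly stronger than the test with the Stroock--Varopoulos factor in front of $\lambda_2(L)$.

Second, for $p\in[1,2]\cup\{\infty\}$ and all $d$ and $\beta$, we show that neither the directed nor the undirected threshold can be increased (Theorem~\ref{thm:opt}). Above the threshold there are a graph and a smooth time-invariant field, in some finite dimension, for which \eqref{eq:net} has an exponentially stable non-synchronous equilibrium.

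Third, for every $p\in[1,\infty]$, we find the limiting dimension-free threshold of random regular graphs of fixed degree at least three, and of non-bipartite Ramanujan graphs of such a degree and growing girth (Theorem~\ref{thm:reg}). It equals the value given by our test. For $2<p<\infty$, this is the only optimality statement that we prove.

\paragraph*{Paper Organization}
Notation is fixed in Section~\ref{sec:not}. Section~\ref{sec:index} describes the class of norms and proves the inequality for exponential sums. The test is proved in Section~\ref{sec:test} and its optimality in Section~\ref{sec:opt}. Section~\ref{sec:reg} treats regular graphs. Two lemmas are proved in the appendices.

\section{Notation}\label{sec:not}

The conjugate exponent of $p\in[1,\infty]$ is $p'$. The matrix measure of a norm is $\mu(A)=\lim_{h\to0^+}(\|I+hA\|-1)/h$. For invertible $Q$, the matrix measure of $x\mapsto\|Qx\|_p$ is $\mu_{p,Q}$. Absolute values, powers, products, and inequalities of vectors are entrywise. A norm is \emph{absolute} if $\|\,|x|\,\|=\|x\|$; for such a norm, $|x|\le|y|$ implies $\|x\|\le\|y\|$. An absolute norm is \emph{$r$-convex} if $\|(\sum_j|z_j|^r)^{1/r}\|\le(\sum_j\|z_j\|^r)^{1/r}$ for all finite families $(z_j)$, and \emph{$r$-concave} if the reverse inequality always holds.

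An $n\times n$ matrix $P$ acts on a list of vectors by $(Px)_i=\sum_jP_{ij}x_j$. Stochastic means row-stochastic. If $P$ is stochastic with a positive invariant probability vector $\pi$, we write
\[
\langle y,z\rangle_\pi=\sum_i\pi_iy_iz_i,\qquad
\beta(P)=\max\{\|Pz\|_\pi:\ \|z\|_\pi=1,\ \pi^{\mathsf T}z=0\}.
\]
The matrix $P$ is \emph{reversible} if $\pi_iP_{ij}=\pi_jP_{ji}$. The degree of node $i$ is $\sum_{j\ne i}a_{ij}$. The Laplacian eigenvalues of an undirected graph are $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n$.

In \eqref{eq:net}, the maps $f$ and $Df$ are locally bounded, measurable in $t$, and continuous in $x$. An upper bound on $\mu(Df)$ then excludes finite escape times. The network \emph{synchronizes} if $x_i(t)-x_j(t)\to0$ for all $i,j$ along every trajectory.

For $\alpha\in[0,1]$ and $\beta\in(0,1)$, define
\[
\Phi_\alpha(\beta)=\frac{\cosh(\alpha\tau)}{\cosh\tau},\qquad\text{where }\tau>0\text{ and }\cosh\tau=\frac1\beta .
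\]
Putting $q=e^{2\tau}$ gives the equivalent formula
\begin{equation}\label{eq:Phi}
\Phi_{|1-2/p|}\Big(\frac{2\sqrt q}{q+1}\Big)=\frac{q^{1/p}+q^{1-1/p}}{q+1},\qquad q>1 .
\end{equation}

\section{Norms of index $\alpha$}\label{sec:index}

\subsection{Definition and examples}

The following definition isolates the property of interpolation norms that we need.

\begin{definition}[Index of a norm]\label{def:index}
Let $0\le\alpha<1$. A norm on $\R^k$ has \emph{index} $\alpha$ if there exist a Euclidean space $\mathcal H$, a linear map $Q:\R^k\to\mathcal H$, and, for each $x\in\R^k$, finitely many pairwise orthogonal vectors $v_a(x)\in\mathcal H$ and real numbers $\ell_a(x)$ such that, for all $x,y\in\R^k$,
\begin{gather}
Qx=\sum_ae^{\alpha\ell_a(x)}v_a(x),\qquad \sum_a\|v_a(x)\|_{\mathcal H}^2=\|x\|^2,\label{eq:I1}\\
\sum_{a,b}|\langle v_a(x),v_b(y)\rangle|\,e^{\ell_b(y)-\ell_a(x)}\le\|x\|\,\|y\|.\label{eq:I2}
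\end{gather}
By convention, every norm has index $1$.
\end{definition}

\begin{lemma}[Examples]\label{lem:ex}
\begin{enumerate}
\item For $p\in[1,\infty]$, the $\ell_p$-norm and the Schatten $p$-norm have index $|1-2/p|$.
\item For $1<r<2$, every absolute norm that is $r$-convex and $r'$-concave has index $2/r-1$.
\item If $\|\cdot\|$ has index $\alpha$ and $R$ is an injective matrix, then $x\mapsto\|Rx\|$ has index $\alpha$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:ex}. Part (ii) includes the mixed norms $\ell_{p_1}(\ell_{p_2})$ with $p_1,p_2\in[r,r']$.

\subsection{A sharp inequality for exponential sums}

\begin{lemma}[Exponential sums]\label{lem:exp}
Let $\alpha\in[0,1)$ and $\beta\in(0,1)$. Let $\sigma$ be a finitely supported real signed measure on $\R$, and put $\Theta(z)=\int e^{zt}\,d\sigma(t)$. Suppose that
\[
\int e^t\,d|\sigma|(t)\le1\qquad\text{and}\qquad|\Theta(\ii\xi)|\le\beta\quad\text{for all }\xi\in\R .
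\]
Then
\begin{enumerate}
\item $\Theta(\alpha)\le\beta^{1-\alpha}$;
\item if $\sigma$ is invariant under $t\mapsto-t$, then $\Theta(\alpha)\le\Phi_\alpha(\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The entire function $\Theta$ is bounded on the strip $0\le\Re z\le1$, and $|\Theta|\le1$ on the line $\Re z=1$. Part (i) is therefore Hadamard's three-lines theorem.

For part (ii), the case $\alpha=0$ is immediate, so let $\alpha>0$. With $\cosh\tau=1/\beta$, put
\[
\nu=\frac{\alpha\sinh(\alpha\tau)}{\sinh\tau},\qquad h(t)=\cosh(\alpha t)-\nu\cosh t .
\]
Let $g$ be the $2\tau$-periodic function that equals $h$ on $[-\tau,\tau]$. It is continuous, and its Fourier coefficient at the frequency $\xi_j=\pi j/\tau$, $j\in\mathbb Z$, is
\[
c_j=(-1)^j\,\frac{\alpha\sinh(\alpha\tau)}{\tau}\Big(\frac1{\alpha^2+\xi_j^2}-\frac1{1+\xi_j^2}\Big).
\]
These coefficients are summable and $(-1)^jc_j\ge0$. Hence $\sum_j|c_j|=g(\tau)=h(\tau)$, and
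\begin{equation}\label{eq:g}
g\le h(\tau),\qquad\int g\,d\sigma=\sum_jc_j\Theta(\ii\xi_j)\le\beta h(\tau).
\end{equation}
We claim that
\begin{equation}\label{eq:rem}
0\le\cosh(\alpha t)-g(t)\le\nu\cosh t\qquad\text{for all }t\in\R .
\end{equation}
For $|t|\le\tau$, the middle term equals $\nu\cosh t$. By evenness it remains to treat $t>\tau$. There, the left inequality follows from $g(t)\le h(\tau)\le\cosh(\alpha\tau)$. For $s\ge0$ we have
\[
h(\tau+s)-h(\tau-s)=2\sinh(\alpha\tau)\big(\sinh(\alpha s)-\alpha\sinh s\big)\le0 .
\]
Since $h$ is even, this says that $h(t)\le h(t-2\tau)$ for $t>\tau$. Iterating until the argument lies in $[-\tau,\tau]$ gives $h(t)\le g(t)$, which is the right inequality in \eqref{eq:rem}.

By the symmetry of $\sigma$, we have $\Theta(\alpha)=\int\cosh(\alpha t)\,d\sigma$ and $\int\cosh t\,d|\sigma|\le1$. Thus \eqref{eq:g} and \eqref{eq:rem} yield
$\Theta(\alpha)\le\beta h(\tau)+\nu=\beta\cosh(\alpha\tau)=\Phi_\alpha(\beta)$.
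\end{proof}

Equality holds in (i) for a mass $\beta$ at $\log(1/\beta)$, and in (ii) for masses $\beta/2$ at $\pm\tau$. The use of a periodic function with alternating Fourier coefficients is borrowed from the classical proofs of the Bernstein and Bohr--Favard inequalities.

\section{A degree-dependent synchronization test}\label{sec:test}

\begin{definition}[$(d,\beta)$-graphs]
Let $d>0$ and $\beta\in(0,1)$. A strongly connected weighted digraph is a \emph{$(d,\beta)$-graph} if its degrees are at most $d$ and the stochastic matrix $P=I-L/d$ satisfies $\beta(P)\le\beta$.
\end{definition}

Here $\pi$ is the probability vector with $\pi^{\mathsf T}L=0$. For an undirected graph, $\pi$ is uniform and the spectral condition reads $|\lambda_j-d|\le\beta d$ for $j\ge2$. In particular, a connected undirected graph is a $(d,1-\lambda_2/d)$-graph whenever $d$ exceeds both its largest degree and $(\lambda_2+\lambda_n)/2$. The proof of Corollary~\ref{cor:gap} shows that every strongly connected digraph is a $(d,\beta)$-graph for suitable $d$ and $\beta$.

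\begin{theorem}[Synchronization on $(d,\beta)$-graphs]\label{thm:test}
Consider the network \eqref{eq:net} on a $(d,\beta)$-graph. Let $\|\cdot\|$ be a norm of index $\alpha$ on $\R^k$ with matrix measure $\mu$, and define
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}
d\,(1-\Phi_\alpha(\beta))&\text{for undirected graphs},\\
d\,(1-\beta^{1-\alpha})&\text{for general digraphs}.
\end{cases}
\end{equation}
Suppose that $\mu(Df(t,x))\le\kappa-c$ for some $c>0$ and all $(t,x)$. Then
\begin{enumerate}
\item the semi-norm $\mathcal D(x)=\big(\sum_{i,j}\pi_i\pi_j\|x_i-x_j\|^2\big)^{1/2}$ satisfies $\mathcal D(x(t))\le e^{-ct}\mathcal D(x(0))$ along every trajectory;
\item the network synchronizes globally and exponentially with rate $c$.
\end{enumerate}
In particular, this applies to $\mu=\mu_{p,Q}$ with $\alpha=|1-2/p|$.
\end{theorem}

\begin{proof}
Part (ii) follows from part (i). We prove part (i), first for $\alpha<1$.

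\emph{(Step 1: norming functionals).} Condition \eqref{eq:I2} does not see the signs of the vectors $v_a$. By selecting one vector from each pair $\{x,-x\}$, we may therefore assume that $v_a(-x)=-v_a(x)$ and $\ell_a(-x)=\ell_a(x)$. For $z\in\mathbb C$, put
\[
F_x(z)=\sum_ae^{z\ell_a(x)}v_a(x),
\]
and extend the inner product bilinearly to the complexification of $\mathcal H$. Then $F_{-x}=-F_x$ and $F_x(\alpha)=Qx$, and the Hermitian norm of $F_x(\ii\xi)$ is $\|x\|$ for real $\xi$. Define the linear functional
\[
x^*(y)=\langle F_x(-\alpha),Qy\rangle=\langle F_x(-\alpha),F_y(\alpha)\rangle .
\]
The function $z\mapsto\langle F_x(-z),F_y(z)\rangle$ has modulus at most $\|x\|\|y\|$ on $\Re z=0$, by the Cauchy--Schwarz inequality, and on $\Re z=1$, by \eqref{eq:I2}. Orthogonality and the three-lines theorem give
\begin{equation}\label{eq:norming}
x^*(x)=\|x\|^2,\qquad|x^*(y)|\le\|x\|\,\|y\| .
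\end{equation}
Taking $y=(I+hA)x$ and letting $h\to0^+$ shows that $x^*(Ax)\le\mu(A)\|x\|^2$ for every matrix $A$. Integration along a segment then gives
\begin{equation}\label{eq:osl}
(x-y)^*\big(f(t,x)-f(t,y)\big)\le(\kappa-c)\|x-y\|^2 .
\end{equation}

\emph{(Step 2: dynamics of pairs).} For an ordered pair $e=(i,j)$, put $u_e=x_i-x_j$ and $\pi_e=\pi_i\pi_j$. The matrix $W=P\otimes P$ is stochastic with invariant vector $(\pi_e)$, and $(Wu)_e=(Px)_i-(Px)_j$. Hence
\[
\dot u_e=f(t,x_i)-f(t,x_j)-d\,u_e+d\,(Wu)_e .
\]
By \eqref{eq:norming}, the function $s\mapsto\frac12\|u_e(s)\|^2-u_e(t)^*(u_e(s))$ is minimal at $s=t$. Therefore $\frac12\frac{d}{dt}\|u_e\|^2=u_e^*(\dot u_e)$ for almost every $t$, as in Kato's lemma \cite{Kato}. The locally Lipschitz function $V(t)=\mathcal D(x(t))^2$ thus satisfies, by \eqref{eq:osl},
\begin{equation}\label{eq:Vdot}
\tfrac12\dot V\le(\kappa-c-d)V+d\,\Sigma,\qquad\Sigma=\sum_{e,e'}\pi_eW_{ee'}\,u_e^*(u_{e'}).
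\end{equation}

\emph{(Step 3: bound on $\Sigma$).} If $V=0$, then $\Sigma=0$. Otherwise, let
\[
\Theta(z)=\frac1V\sum_{e,e'}\pi_eW_{ee'}\langle F_{u_e}(-z),F_{u_{e'}}(z)\rangle=\int e^{zt}\,d\sigma(t).
\]
Here $\sigma$ is the sum, over $e,e',a,b$, of the masses $V^{-1}\pi_eW_{ee'}\langle v_a(u_e),v_b(u_{e'})\rangle$ placed at $\ell_b(u_{e'})-\ell_a(u_e)$. We have $\Sigma=V\Theta(\alpha)$. By \eqref{eq:I2} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\int e^t\,d|\sigma|\le\frac1V\sum_{e,e'}\pi_eW_{ee'}\|u_e\|\,\|u_{e'}\|\le1 .
\end{equation}
The matrix $P$ preserves both the constants and their $\pi$-orthogonal complement. Splitting each tensor factor accordingly shows that $\beta(W)\le\beta$. The array $e\mapsto F_{u_e}(\ii\xi)$ changes sign when $i$ and $j$ are exchanged, so its mean under $(\pi_e)$ is zero. Its mean square norm is $V$. Applying $\beta(W)\le\beta$ to each real coordinate of this array, and then the Cauchy--Schwarz inequality, gives $|\Theta(\ii\xi)|\le\beta$.

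If the graph is undirected, then $\pi_eW_{ee'}$ is symmetric in $(e,e')$, and so $\sigma$ is invariant under $t\mapsto-t$. In both cases of \eqref{eq:kappa}, Lemma~\ref{lem:exp} gives $d\,\Sigma\le(d-\kappa)V$. By \eqref{eq:Vdot}, $\dot V\le-2cV$ almost everywhere, which proves (i).

If $\alpha=1$, then $\kappa=0$. Functionals satisfying \eqref{eq:norming} exist by the Hahn--Banach theorem, Step 2 is unchanged, and the last inequality in \eqref{eq:CS} gives $\Sigma\le V$.
\end{proof}

The estimate is pointwise in time, so it also holds for switching $(d,\beta)$-graphs that share the same $\pi$. We next remove the dependence on the degree. For a strongly connected digraph, define
\[
a(L)=\min\{\langle z,Lz\rangle_\pi:\ \|z\|_\pi=1,\ \pi^{\mathsf T}z=0\}.
\]
This number is positive because $\langle z,Lz\rangle_\pi=\frac12\sum_{i,j}\pi_ia_{ij}(z_i-z_j)^2$.

\begin{corollary}[Tests without a degree bound]\label{cor:gap}
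For a norm of index $\alpha$, Theorem~\ref{thm:test} remains true with $\kappa=(1-\alpha^2)\lambda_2(L)$ on every connected undirected graph, and with $\kappa=(1-\alpha)a(L)$ on every strongly connected digraph.
\end{corollary}

\begin{proof}
Comparison of power series gives $\cosh(\alpha\tau)-1\le\alpha^2(\cosh\tau-1)$, that is,
\begin{equation}\label{eq:compare}
1-\Phi_\alpha(\beta)\ge(1-\alpha^2)(1-\beta),
\end{equation}
with strict inequality for $0<\alpha<1$. For an undirected graph, take $d$ large and $\beta=1-\lambda_2/d$. For a digraph and large $d$, expanding $\|z-Lz/d\|_\pi^2$ shows that we may take $\beta^2=1-2a(L)/d+\|L\|_\pi^2/d^2$. Then $d(1-\beta^{1-\alpha})\to(1-\alpha)a(L)$ as $d\to\infty$. Since $\mathcal D$ does not depend on $d$, we can pass to the limit in Theorem~\ref{thm:test}(i).
\end{proof}

\begin{remark}[Comparison with literature]
For $\alpha=0$, Corollary~\ref{cor:gap} gives the known Euclidean tests; compare \cite{WS,LC,Arcak}. For $\ell_p$-norms, its two factors are $4(p-1)/p^2$ and $2/\max\{p,p'\}$, which are the constants of the Dirichlet form inequalities in \cite{DSC}. By \eqref{eq:compare}, Theorem~\ref{thm:test} is strictly stronger than the corollary on every connected undirected graph when $0<\alpha<1$. Moreover, for $\alpha<1$, its threshold divided by $d(1-\beta)$ tends to $1$ as $\beta\to0$. Thus the loss caused by the non-Euclidean norm disappears on very good expanders.
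\end{remark}

\section{Stable non-synchronous equilibria above the threshold}\label{sec:opt}

We first show that an approximate eigenvector of $L$ with well-separated vector entries obstructs synchronization. The approximate eigenvalue need not be close to the spectrum of $L$.

\begin{lemma}[Approximate eigenvectors give stable equilibria]\label{lem:real}
Let $L$ be the Laplacian of a digraph with degrees at most $d$, and let $\|\cdot\|$ be any norm on $\R^k$. Let $0\le m\le d$, $0<\epsilon<1/6$, and $\delta>0$. Suppose that $x_1,\dots,x_n\in\R^k$ satisfy
\begin{enumerate}
\item $\|(Lx)_i-mx_i\|\le d\epsilon\delta$ for every $i$;
\item each distance $\|x_i-x_j\|$ is at most $\epsilon\delta$ or at least $\delta$, and the second case occurs.
\end{enumerate}
Then there is a smooth, globally Lipschitz, time-invariant $f:\R^k\to\R^k$ with
\[
\mu(Df(z))\le m+\frac{6d}{\log(1/(6\epsilon))}\qquad\text{for all }z\in\R^k,
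\]
for which \eqref{eq:net} has a locally exponentially stable non-synchronous equilibrium.
\end{lemma}

\begin{proof}
By (ii), the relation $\|x_i-x_j\|\le\epsilon\delta$ is an equivalence relation. Choose one point from each class, let $\mathcal C$ be the set of chosen points, and let $c_i\in\mathcal C$ represent $x_i$. The vectors $b_i=(Lc)_i-mc_i$ satisfy $\|b_i\|\le(d+2d+m)\epsilon\delta\le4d\epsilon\delta$.

Put $\Lambda=\log(1/(6\epsilon))$. Let $\psi(r)$ equal $1$ for $r\le2\epsilon\delta$, equal $0$ for $r\ge\delta/3$, and equal $\Lambda^{-1}\log(\delta/(3r))$ in between. The field $z\mapsto-\psi(\|z\|)z$ is Lipschitz. Almost everywhere, its Jacobian is the sum of $-\psi(\|z\|)I$ and a matrix of norm at most $\|z\|\,|\psi'(\|z\|)|\le1/\Lambda$. Convolve this field with a smooth even probability density supported in $\{\|z\|\le\epsilon\delta\}$, and call the result $g$. Since $\mu$ is convex, $\mu(Dg)\le1/\Lambda$. Also, $g(z)=-z$ for $\|z\|\le\epsilon\delta$, and $g$ is supported in $\{\|z\|<\delta/2\}$. Define
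\[
f(z)=mz+(m+5d)\sum_{c\in\mathcal C}g(z-c).
\]
The summands have disjoint supports, so $\mu(Df)\le m+6d/\Lambda$.

Write the state of agent $i$ as $c_i+y_i$. In the region $\max_i\|y_i\|\le\epsilon\delta$, the network \eqref{eq:net} becomes
\[
\dot y=-(5dI+L)y-b .
\]
The matrix $-(5dI+L)$ is Hurwitz, and $5d(5dI+L)^{-1}$ is stochastic. Hence $y=-(5dI+L)^{-1}b$ satisfies $\|y_i\|\le\frac45\epsilon\delta$ and is a locally exponentially stable equilibrium. It is not synchronous, because two of the points $c_i$ are at distance at least $\delta$.
\end{proof}

The next lemma, proved in Appendix~\ref{app:con}, supplies the approximate eigenvectors.

\begin{lemma}[Separated approximate eigenvectors in $\ell_p$]\label{lem:con}
Let $1\le p<2$, let $q>1$ be real, and let $1/2<s<1/p$. Put
\[
(\beta_0,\rho)=\begin{cases}
\Big(\dfrac{2\sqrt q}{q+1},\ \dfrac{q^s+q^{1-s}}{q+1}\Big)&\text{in the undirected case},\\[2mm]
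\big(q^{-1/2},\ q^{s-1}\big)&\text{in the directed case}.
\end{cases}
\]
For every $\epsilon>0$, there exist a doubly stochastic matrix $P$, symmetric in the undirected case, numbers $\rho'\in(0,1)$ and $\delta>0$, an integer $M$, and vectors $x_i\in\R^M$, not all equal, such that
\begin{enumerate}
\item $\beta(P)<\beta_0+\epsilon$ and $|\rho'-\rho|<\epsilon$;
\item $\|(Px)_i-\rho'x_i\|_p<\epsilon\delta$ for every $i$;
\item $\|x_i-x_j\|_p\ge\delta$ whenever $x_i\ne x_j$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Optimality for all degrees and spectral bounds]\label{thm:opt}
Let $p\in[1,2]\cup\{\infty\}$, $\alpha=|1-2/p|$, $d>0$, and $\beta\in(0,1)$. Consider either case of \eqref{eq:kappa}, and let $\bar m>\kappa$. Then there exist a $(d,\beta)$-graph, undirected in the first case and weight-balanced in the second, a dimension $k$, and a smooth time-invariant $f:\R^k\to\R^k$ such that
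\begin{enumerate}
\item $\mu_{p,I}(Df(z))\le\bar m$ for all $z\in\R^k$;
\item the network \eqref{eq:net} has a locally exponentially stable non-synchronous equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $1\le p<2$. As $s\to1/p$, the number $\rho$ of Lemma~\ref{lem:con} tends to $\Phi_\alpha(\beta_0)$ in the undirected case, by \eqref{eq:Phi}, and to $q^{1/p-1}=\beta_0^{1-\alpha}$ in the directed case. As $q$ ranges over $(1,\infty)$, $\beta_0$ ranges over $(0,1)$. By continuity, we can choose $q$ and $s$ with $\beta_0<\beta$ and $d(1-\rho)<\bar m$. Choose $\epsilon<1/6$ so small that
\[
\beta_0+\epsilon\le\beta,\qquad d(1-\rho+\epsilon)+\frac{6d}{\log(1/(6\epsilon))}\le\bar m,
\]
and take $P,\rho',\delta,x$ from Lemma~\ref{lem:con}. Since $\beta(P)<1$, the matrix $P$ is irreducible, and $L=d(I-P)$ is the Laplacian of a $(d,\beta)$-graph. Lemma~\ref{lem:real} with $m=d(1-\rho')$ gives $f$.

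For $p=\infty$, we have $\kappa=0$, as for $p=1$. Take the vectors constructed for $p=1$, and map them by the linear isometry $z\mapsto(\chi^{\mathsf T}z)_{\chi\in\{\pm1\}^M}$ from $\ell_1^M$ into $\ell_\infty^{2^M}$ before applying Lemma~\ref{lem:real}. For $p=2$, apply Lemma~\ref{lem:real} to two nodes joined by an edge of weight $d(1-\beta)/2$, with $x=(1,-1)$, $\delta=2$, $m=d(1-\beta)$, and small $\epsilon$.
\end{proof}

\begin{remark}[Scope of optimality]
The choice $p=2/(1+\alpha)$ shows that, as a statement about norms of index $\alpha$, Theorem~\ref{thm:test} is optimal for every $\alpha$, $d$, and $\beta$. The same holds for the factors in Corollary~\ref{cor:gap}: a $(d,\beta)$-graph has $a(L)\ge d(1-\beta)$, and $\kappa/(d(1-\beta))$ tends to $1-\alpha^2$ or $1-\alpha$, respectively, as $\beta\to1$. Theorem~\ref{thm:opt} does not cover the $\ell_p$-norms with $2<p<\infty$.
\end{remark}

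\section{The test is asymptotically exact on random regular graphs}\label{sec:reg}

\begin{definition}[Synchronization threshold]
For a graph $G$ and $p\in[1,\infty]$, let $\kappa_p(G)$ be the supremum of the numbers $m$ such that \eqref{eq:net} synchronizes for every dimension $k$, every invertible $Q\in\R^{k\times k}$, and every $f$ with $\mu_{p,Q}(Df)\le m$ everywhere.
\end{definition}

Fix an integer $q\ge2$. For $n(q+1)$ even, let $G_n$ be a uniformly random simple $(q+1)$-regular graph on $n$ nodes, with unit weights. We use the following known facts as $n\to\infty$.
\begin{itemize}
\item[(F1)] The largest modulus of the adjacency eigenvalues other than the top one converges in probability to $2\sqrt q$, and $\lambda_2(L)$ converges in probability to $(\sqrt q-1)^2$. This is Friedman's theorem \cite{Friedman} together with the Alon--Boppana bound \cite{Nilli}.
\item[(F2)] For each fixed $\ell$, the expected number of cycles of length at most $\ell$ stays bounded \cite{Wormald}.
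\item[(F3)] For each fixed $R$, with probability tending to one, every ball of radius $R$ contains at most one cycle \cite{Wormald}.
\end{itemize}

\begin{theorem}[Threshold of random regular graphs]\label{thm:reg}
For every integer $q\ge2$ and every $p\in[1,\infty]$,
\[
\kappa_p(G_n)\longrightarrow(q^{1/p}-1)(q^{1-1/p}-1)\qquad\text{in probability}.
\]
The same limit holds along every sequence of $(q+1)$-regular graphs whose girth tends to infinity and whose adjacency eigenvalues, other than the top one, have modulus at most $2\sqrt q+o(1)$.
\end{theorem}

\begin{proof}
A sequence as in the second statement satisfies (F1)--(F3) deterministically, so one argument proves both statements. The lower bound follows from (F1), \eqref{eq:Phi}, and Theorem~\ref{thm:test} with $d=q+1$ and $\beta$ slightly larger than $2\sqrt q/(q+1)$. For $p=2$, the scalar field $f(z)=\lambda_2z$ makes a non-constant eigenvector of $L$ an equilibrium, so $\kappa_2(G_n)\le\lambda_2$. It remains to prove the upper bound for $p\ne2$.

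Put $r=\max\{p,p'\}$, fix $s\in(1/r,1/2)$, and let
\[
\theta=q^s+q^{1-s},\qquad m=q+1-\theta\in\big(0,(\sqrt q-1)^2\big).
\]

\emph{(Step 1: the spherical function of the tree).} As in \cite{FTN}, define $\phi_0=1$, $\phi_1=\theta/(q+1)$, and $q\phi_{t+1}=\theta\phi_t-\phi_{t-1}$ for $t\ge1$. The solution is
\[
\phi_t=q^{(s-1)t}+c_1\big(q^{-st}-q^{(s-1)t}\big),
\]
where $c_1>0$ because $\phi_1>q^{s-1}$. Thus $0<\phi_t\le(1+c_1)q^{-st}$. Since $\theta<q+1$, induction on the recurrence shows that $\phi_t$ is strictly decreasing. Fix $\ell$ so large that
\[
\delta_0=1-\phi_1-2\sum_{t>\ell}\phi_t>0 .
\]
Call a node \emph{good} if its ball of radius $\ell$ is a tree. Fix $\epsilon\in(0,1/6)$. A ball of radius $\ell$ that is not a tree contains a cycle of length at most $2\ell+1$. So by (F2) there is an integer $J$ such that, with probability at least $1-\epsilon$, all but at most $J$ nodes are good. Let $R>\ell$ be an integer, chosen in Step 4 independently of $n$. With probability at least $1-\epsilon-o(1)$, we also have that $m<\lambda_2$ and that every ball of radius $R+1$ contains at most one cycle. We work on the event where all three properties hold.

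\emph{(Step 2: a truncated kernel).} Let $A$ be the adjacency matrix, and let $(A_t)_{ij}$ count the non-backtracking walks of length $t$ from $i$ to $j$. These symmetric matrices satisfy $A_0=I$, $A_1=A$, $AA_1=A_2+(q+1)I$, and $AA_t=A_{t+1}+qA_{t-1}$ for $t\ge2$. For $K=\sum_{t=0}^R\phi_tA_t$, the recurrences give
\[
E:=(L-mI)K=(\theta I-A)K=q\phi_{R+1}A_R-\phi_RA_{R+1}.
\]
In a graph with at most one cycle, a non-backtracking walk is determined by its endpoints, its length, and its direction of travel on the cycle. Hence the entries of $A_t$ are at most $2$ for $t\le R+1$. The row sums of $A_t$ are $(q+1)q^{t-1}$. Therefore every row and every column of $E$ has $\ell_r$-norm at most
\[
\epsilon_R=C_0\,q^{-(s-1/r)R},
\]
where $C_0$ depends only on $q$ and $s$. If $i$ is good and $j\neq i$, at most one non-backtracking walk of length at most $\ell$ joins $i$ to $j$. Since $K_{ii}\ge1$, this gives
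\begin{equation}\label{eq:sepK}
K_{ii}-K_{ji}\ge\delta_0 .
\end{equation}

\emph{(Step 3: the configuration).} If $p>2$, let $x_i\in\R^n$ be row $i$ of $K$. Then $(Lx)_i-mx_i$ is row $i$ of $E$, and the left side of \eqref{eq:sepK} is a coordinate of $x_i-x_j$.

If $p<2$, let $x_i$ be row $i$ of $\epsilon_R(L-mI)^{-1}$; the inverse exists because $0<m<\lambda_2$. Then $(Lx)_i-mx_i$ is row $i$ of $\epsilon_RI$. The scalar product of $x_i-x_j$ with column $i$ of $E$ equals $\epsilon_R(K_{ii}-K_{ji})$, and by H\"older's inequality it is at most $\epsilon_R\|x_i-x_j\|_p$.

In both cases,
\[
\|(Lx)_i-mx_i\|_p\le\epsilon_R\quad\text{for all }i,\qquad
\|x_i-x_j\|_p\ge\delta_0\quad\text{if $i$ is good and }j\ne i .
\]

\emph{(Step 4: a gap among the distances).} At most $J^2$ pairs of distinct nodes have $\|x_i-x_j\|_p<\delta_0$. Hence one of the intervals $[\epsilon^{h+1}\delta_0,\epsilon^h\delta_0)$, $h\in\{0,\dots,J^2\}$, contains none of these distances. For this $h$, put $\delta=\epsilon^h\delta_0$. Choose $R$ so that $\epsilon_R\le\epsilon^{J^2+1}\delta_0$. For $n>J$, the hypotheses of Lemma~\ref{lem:real} hold with $d=q+1$. Thus, with probability at least $1-\epsilon-o(1)$,
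\[
\kappa_p(G_n)\le(q^s-1)(q^{1-s}-1)+\frac{6(q+1)}{\log(1/(6\epsilon))}.
\]
Letting $\epsilon\to0$ and $s\to1/r$ completes the proof.
\end{proof}

The second statement of Theorem~\ref{thm:reg} applies, for instance, to the non-bipartite Ramanujan graphs of \cite{LPS}.

\begin{example}
Take $p=4$ and $q=81$. On a large random $82$-regular graph, $\lambda_2$ is close to $64$, and Corollary~\ref{cor:gap} gives a threshold close to $48$. Theorem~\ref{thm:test} gives a threshold close to $(3-1)(27-1)=52$, and Theorem~\ref{thm:reg} shows that $52$ is the true limit.
\end{example}

\begin{remark}[Comparison with literature]\label{rem:JCB}
For $p\ne2$, we have $(q^{1/p}-1)(q^{1-1/p}-1)<(\sqrt q-1)^2$. Hence, with probability tending to one, condition \eqref{eq:old} does not imply synchronization on $G_n$. The proof in \cite{JCB} uses the quantity
\[
\|u\|_{(2,p)}=\inf\Big\{\Big(\sum_i\|v^i\|_2^2\|w^i\|_p^2\Big)^{1/2}:\ u=\sum_iv^i\otimes w^i\Big\}
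\]
as a norm. Splitting every term of a representation into $N$ equal parts divides the sum of squares by $N$, so this quantity is identically zero. The Euclidean case of \eqref{eq:old} and the results of \cite{AS14} for special graphs are not affected.
\end{remark}

\section{Conclusion}

We have proved a synchronization test for non-Euclidean norms in terms of the degree and a two-sided spectral bound. For $\ell_p$-norms in unrestricted dimension, the test is optimal at all parameter values when $p\in[1,2]\cup\{\infty\}$, and it is asymptotically exact on random regular graphs for every $p$. Two questions are not answered here. For $2<p<\infty$, we have not shown optimality of the directed bound, nor of the undirected bound away from the values $\beta=2\sqrt q/(q+1)$ with integer $q$. Our counterexamples also use large state dimensions, and the best threshold in a fixed dimension may be higher.

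\appendices

\section{Proof of Lemma~\ref{lem:ex}}\label{app:ex}

Part (iii) follows by composing the data in Definition~\ref{def:index} with $R$. A Euclidean norm has index $0$, with $Q=I$, the single vector $v(x)=x$, and $\ell(x)=0$. The cases $p\in\{1,\infty\}$ hold by convention.

Let $0<\alpha<1$, and let $\|\cdot\|_0$ be an absolute norm on $\R^k$. Its Calder\'on product \cite{Calderon} with the $\ell_2$-norm is
\begin{equation}\label{eq:cal}
\|x\|=\inf\big\{\|y\|_0^\alpha\|z\|_2^{1-\alpha}:\ y,z\ge0,\ |x|\le y^\alpha z^{1-\alpha}\big\}.
\end{equation}
By H\"older's inequality and its equality case, the $\ell_p$-norm has this form with $\alpha=|1-2/p|$, where $\|\cdot\|_0=\|\cdot\|_1$ for $1<p<2$ and $\|\cdot\|_0=\|\cdot\|_\infty$ for $2<p<\infty$. Pisier's extrapolation theorem \cite{Pisier79} states that a lattice norm that is $r$-convex and $r'$-concave with constants one, $1<r<2$, has the form \eqref{eq:cal} with $\alpha=2/r-1$. For part (ii) and for the $\ell_p$-norms, it therefore suffices to show that \eqref{eq:cal} has index $\alpha$.

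By scaling the vectors $v_a$, it is enough to treat unit vectors. Let $\|x\|=1$, and let $S$ be the support of $x$. Minimize
\[
\sum_{a\in S}\big(|x_a|\,y_a^{-\alpha}\big)^{2/(1-\alpha)}
\]
over the vectors $y$ that are positive on $S$, vanish elsewhere, and satisfy $\|y\|_0\le1$. The objective tends to infinity when a coordinate in $S$ tends to zero, so the minimum is attained. By \eqref{eq:cal} it equals $1$. At a minimizer $y$, put $z_a=(|x_a|y_a^{-\alpha})^{1/(1-\alpha)}$, so that $\sum_{a\in S}z_a^2=1$. The partial derivatives of the objective are $-\frac{2\alpha}{1-\alpha}z_a^2/y_a$. Restriction to $S$ does not increase $\|\cdot\|_0$, so first-order optimality gives
\begin{equation}\label{eq:foc}
\sum_{a\in S}\frac{z_a^2}{y_a}\,y'_a\le1\qquad\text{whenever }y'\ge0\text{ and }\|y'\|_0\le1 .
\end{equation}
Let $\mathbf e_a$ be the standard basis vectors. Take $Q=I$ and, for $a\in S$, put $v_a(x)=\sign(x_a)z_a\mathbf e_a$ and $\ell_a(x)=\log(y_a/z_a)$. Then \eqref{eq:I1} holds. If $x'$ is another unit vector with minimizer $y'$, the left side of \eqref{eq:I2} for the pair $(x,x')$ is the sum in \eqref{eq:foc}.

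For the Schatten $p$-norm, let $\mathcal H$ be the matrix space with the Frobenius inner product. Write a matrix of unit norm in singular value form, $x=\sum_as_a\mathbf p_a\mathbf q_a^{\mathsf T}$. Apply the construction above to $(s_a)\in\ell_p$, and put $v_a(x)=z_a\mathbf p_a\mathbf q_a^{\mathsf T}$, with the same $\ell_a$. Then \eqref{eq:I1} holds. The left side of \eqref{eq:I2} equals $\sum_a(z_a^2/y_a)(Dy')_a$, where $D_{ab}=|\mathbf p_a^{\mathsf T}\mathbf p'_b|\,|\mathbf q_a^{\mathsf T}\mathbf q'_b|$. By the Cauchy--Schwarz inequality, the row and column sums of $D$ are at most one. So $D$ is a contraction in both $\ell_1$ and $\ell_\infty$, and \eqref{eq:foc} applies to $Dy'$. \qed

\section{Proof of Lemma~\ref{lem:con}}\label{app:con}

We start from a Markov chain with an approximate eigenfunction whose error sits on very rare states. Many copies of this chain give an approximate eigenvector with values in $\ell_p$. A small random perturbation then separates its entries. Throughout, fix $t\in(sp,1)$.

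\emph{(Step 1: one coordinate).} For $N\ge1$, let $\Omega=\{\pm1\}\times\{0,\dots,N\}$. We call $\chi$ the sign and $h$ the level of a state $(\chi,h)$. Define
\[
u(\chi,h)=\chi q^{sh},\qquad w(\chi,h)=q^{th},\qquad\mathrm{up}(\chi,h)=(\chi,\min\{h+1,N\}).
\]
We define a stochastic matrix $P_0$ on $\Omega$.

In the undirected case, the chain applies $\mathrm{up}$ with probability $1/(q+1)$. Otherwise it moves to $(\chi,h-1)$ if $h\ge1$; if $h=0$, it stays at level $0$ and multiplies $\chi$ by a random sign of mean $q^{-s}$. This chain is reversible for $\pi_0(\chi,h)\propto q^{-h}$.

In the directed case, the chain applies $\mathrm{up}$ with probability $1/q$. Otherwise it moves to level $0$ with a uniformly random sign. Its invariant distribution is $\pi_0(\chi,h)=\frac12(1-q^{-1})q^{-h}$ for $h<N$, and $\pi_0(\chi,N)=\frac12q^{-N}$.

In both cases, the entries of $P_0$ are at most some $c_0<1$, and direct computation gives
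\begin{equation}\label{eq:one}
|P_0u-\rho u|\le|u|\,\mathbf 1_{\{h=N\}},\qquad P_0w\le\vartheta w+1 .
\end{equation}
Here $\vartheta=(q^t+q^{1-t})/(q+1)$ in the undirected case and $\vartheta=q^{t-1}$ in the directed case, so $\vartheta<1$.

We also have $\beta(P_0)\le\beta_0$. In the undirected case, $P_0$ is self-adjoint and preserves the functions that are even in $\chi$ and those that are odd in $\chi$. For an even function, $P_0$ acts on the differences between consecutive levels by a tridiagonal matrix with zero diagonal and off-diagonal entries $1/(q+1)$ and $q/(q+1)$. On odd functions, it acts by a tridiagonal matrix with the same off-diagonal entries, whose only nonzero diagonal entries are $q^{1-s}/(q+1)$ at level $0$ and $1/(q+1)$ at level $N$. A diagonal similarity turns the off-diagonal entries into $\sqrt q/(q+1)$. Since $s>1/2$, all row sums are then at most $\beta_0$, which proves the bound. In the directed case, $P_0z$ differs from $q^{-1}z\circ\mathrm{up}$ by a constant. If $z$ has mean zero, then so does $P_0z$, and
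\[
\|P_0z\|_{\pi_0}^2\le q^{-2}\,\pi_0^{\mathsf T}(z^2\circ\mathrm{up})\le q^{-1}\,\pi_0^{\mathsf T}P_0(z^2)=q^{-1}\|z\|_{\pi_0}^2 .
\]

\emph{(Step 2: many coordinates).} On $\R^M$ we use the normalized norm $\|z\|=(\frac1M\sum_l|z_l|^p)^{1/p}$; this only rescales $\delta$. The symbol $o(1)$ refers to $M\to\infty$ with the other parameters fixed, and is uniform over states and coordinates. Write $\omega\in\Omega^M$ as $\omega_l=(\chi_l,h_l)$. Put $B=2/(1-\vartheta)$ and
\[
T=\Big\{\omega\in\Omega^M:\ \frac1M\sum_lw(\omega_l)\le B\Big\},\qquad U(\omega)=(u(\omega_l))_{l=1}^M .
\]
The set $T$ is nonempty and invariant under changes of signs. Since $|u|^p\le w$, we have $\|U\|\le B$ on $T$. By Jensen's inequality, $\sum_lh_l\le C'M$ on $T$, where $C'=t^{-1}\log_qB$. There are at most $2^{(C'+1)M}$ such level vectors. Hence
\begin{equation}\label{eq:size}
|T|\le e^{CM},\qquad\text{with $B$ and $C$ independent of $N$ and $M$.}
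\end{equation}

Let $\pi$ be the normalized restriction of $\pi_0^{\otimes M}$ to $T$, and let $S$ be the $T\times T$ block of $P_0^{\otimes M}$. Extending functions by zero shows that $\|Sz\|_\pi\le\beta_0\|z\|_\pi$ when $\pi^{\mathsf T}z=0$. Define the deficits
\[
r(\omega)=1-\sum_{\omega'\in T}S(\omega,\omega'),\qquad
r^*(\omega')=1-\sum_{\omega\in T}\frac{\pi(\omega)}{\pi(\omega')}S(\omega,\omega').
\]
They lie in $[0,1]$ and have a common $\pi$-mean $Z$. They coincide in the undirected case. After one step of $P_0^{\otimes M}$ from $\omega\in T$, the average of $w$ over the coordinates has mean at most $\vartheta B+1=B-1$, by \eqref{eq:one}, and variance at most $q^{2N}/M$. Chebyshev's inequality gives $\max r=o(1)$. Put
\[
P_1(\omega,\omega')=S(\omega,\omega')+r(\omega)r^*(\omega')\pi(\omega')/Z,
\]
omitting the last term if $Z=0$. Then $P_1$ is stochastic, preserves $\pi$, and is reversible in the undirected case. The added term has row sums $r$ and operator norm $\|r\|_\pi\|r^*\|_\pi/Z\le\sqrt{\max r}$. A state in $T$ has at most $MBq^{-tN}$ coordinates at level $N$. Using \eqref{eq:one}, we conclude that, for all $\omega\in T$,
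\begin{equation}\label{eq:P1}
\beta(P_1)\le\beta_0+o(1),\qquad\|(P_1U)(\omega)-\rho U(\omega)\|\le\big(Bq^{(sp-t)N}\big)^{1/p}+o(1).
\end{equation}

\emph{(Step 3: a random perturbation).} Let $\xi_l(\omega)$, for $\omega\in T$ and $l\le M$, be independent and uniform on $[-\frac14,\frac14]$. Put $\Xi(\omega)=(\xi_l(\omega)q^{sh_l})_{l=1}^M$, so that $\|\Xi\|\le B/4$. For $\omega,\omega'\in T$, define
\[
\Gamma(\omega,\omega')=\begin{cases}2^{-M}\prod_l\big(1+\xi_l(\omega)\chi'_l\big)&\text{if $\omega$ and $\omega'$ have the same level vector},\\0&\text{otherwise}.\end{cases}
\]
The matrix $\Gamma$ is stochastic and $\Gamma U=\Xi$. Its rows are independent. Its nonzero entries have mean $2^{-M}$ and are at most $(5/8)^M$. We claim that, with probability tending to one,
\begin{equation}\label{eq:conc}
\Gamma^{\mathsf T}\mathbf 1=\mathbf 1+o(1),\qquad\Gamma^{\mathsf T}U=o(1),\qquad S\,\Xi=o(1).
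\end{equation}
Each scalar entry on the left sides is a sum of independent bounded variables, with mean $1$, $0$, and $0$, respectively. The second mean vanishes because $U$ is odd in the signs. The sum of the squared ranges is at most $q^{2N}2^M(5/8)^{2M}=q^{2N}(25/32)^M$ in the first two cases, and at most $q^{2N}c_0^M$ in the third. By Hoeffding's inequality \cite{Hoeffding}, a deviation larger than $1/M$ has probability doubly exponentially small in $M$. There are at most $3Me^{CM}$ entries by \eqref{eq:size}, so a union bound proves \eqref{eq:conc}.

Assume \eqref{eq:conc}. Let $H$ be $\frac13(\Gamma+\Gamma^{\mathsf T})$ plus the diagonal matrix that makes all row sums equal to one. The added diagonal entries are $\frac13+o(1)$. So, for large $M$, the matrix $H$ is symmetric and stochastic. It only joins states of equal $\pi$-mass, so it is reversible for $\pi$. By \eqref{eq:conc} and $\max r=o(1)$,
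\[
HU=\tfrac13U+\tfrac13\Xi+o(1),\qquad P_1\Xi=o(1).
\]
For $\eta\in(0,1)$, define
\[
P=(1-\eta)P_1+\eta H,\qquad\rho'=(1-\eta)\rho+\frac\eta3,\qquad\gamma=\frac{\eta}{3\rho'},\qquad x=U+\gamma\,\Xi .
\]
Then $P$ preserves $\pi$, is reversible in the undirected case, and satisfies $\beta(P)\le\beta_0+\eta+o(1)$. The choice of $\gamma$ cancels the term $\frac\eta3\Xi$, so
\begin{equation}\label{eq:err}
Px-\rho'x=(1-\eta)(P_1U-\rho U)+\eta\gamma\,H\Xi+o(1).
\end{equation}

\emph{(Step 4: separation).} Fix $\zeta>0$ with $2e^{2C}\sqrt{8\zeta}<1$. This number does not depend on $\eta$, $N$, or $M$. The variables $x_l(\omega)$ are independent and uniform on intervals of length at least $\gamma/2$. For $\omega\ne\omega'$, the $M$ events $|x_l(\omega)-x_l(\omega')|\le2\zeta\gamma$ are therefore independent, each with probability at most $8\zeta$. If $\|x(\omega)-x(\omega')\|<\zeta\gamma$, at least $M/2$ of them occur. By \eqref{eq:size}, the probability that this happens for some pair is at most
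\[
e^{2CM}\,2^M(8\zeta)^{M/2}=o(1).
\]
For large $M$, we can thus fix a realization that satisfies \eqref{eq:conc} and in which all distances are at least $\delta=\zeta\gamma$. By \eqref{eq:P1} and \eqref{eq:err},
\[
\frac{\|(Px)(\omega)-\rho'x(\omega)\|}{\delta}\le\frac{\eta B}{4\zeta}+\frac{(Bq^{(sp-t)N})^{1/p}+o(1)}{\zeta\gamma}.
\]
Choose first $\eta$ small, then $N$ large, and then $M$ large. Since $sp<t$, this gives (i)--(iii), with the invariant vector $\pi$ in place of the uniform one. The vectors are not all equal because $|T|\ge2^M$.

\emph{(Step 5: uniform weights).} The matrix $(\pi_iP_{ij})$ lies in the rational polytope of nonnegative matrices of total sum one whose row sums equal their column sums. In the undirected case, it lies in the rational subpolytope of symmetric matrices. The vector $\pi$ is positive and the inequalities in (i) and (ii) are strict. We may therefore move to a nearby rational point and assume that $\pi$ is rational.

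Choose $n$ so that all $n\pi_i$ are integers. Replace state $i$ by $n\pi_i$ copies, each carrying the vector $x_i$. From a copy of $i$ to a copy of $j$, use the transition probability $P_{ij}/(n\pi_j)$. The new matrix is doubly stochastic, and it is symmetric if $P$ is reversible. It acts by averaging over copies and then applying $P$. Hence (i)--(iii) are preserved. \qed

\end{document}
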